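# A short convergence proof for the Broyden-like matrices of mixed systems with uniformly linearly independent steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Broyden-like method for $n$ equations of which $n-d$ are affine, with an initial matrix that is invertible and exact in the affine rows. Mannel proved that the Broyden-like matrices converge if the iterates converge, the mapping is strictly differentiable at their limit along the solution space of the affine equations, and the steps are uniformly linearly independent of dimension $d$. His proof reduces the problem to dimension $d$ and then invokes a theorem of Moré and Trangenstein. We give a short, self-contained proof of the full statement that uses neither ingredient. We write down the limit in advance and sum one inequality over the few iterations preceding the indices at which the error approaches its limit superior. The theorem of Moré and Trangenstein is the case $d=n$. For $d=1$ the independence condition holds automatically.

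**Keywords** Broyden-like method · convergence of Broyden-like matrices · quasi-Newton methods · uniform linear independence

**Mathematics Subject Classification (2010)** 49M15 · 65H10 · 65K05 · 90C53

## 1 Introduction

This note gives a short proof of the general convergence theorem for the Broyden-like matrices of mixed linear–nonlinear systems, due to Mannel [10, Theorem 5].

Let $F:\mathbb{R}^n\to\mathbb{R}^n$. The following algorithm seeks a root of $F$. For $(\sigma_k)\equiv1$ it is Broyden's method [2].

> **Algorithm BL: Broyden-like method**
>
> **Input:** $u^0\in\mathbb{R}^n$, $B_0\in\mathbb{R}^{n\times n}$, $0<\sigma_{\min}\le\sigma_{\max}<2$
>
> **For** $k=0,1,2,\dots$
> 1. Stop if $F(u^k)=0$.
> 2. Find $s^k$ with $B_ks^k=-F(u^k)$.
> 3. Set $u^{k+1}:=u^k+s^k$ and $y^k:=F(u^{k+1})-F(u^k)$.
> 4. Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and set $B_{k+1}:=B_k+\sigma_k(y^k-B_ks^k)(s^k)^T/\|s^k\|^2$.

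The iterates can converge superlinearly although $(B_k)$ does not tend to the Jacobian [6, Example 5.3], so the behavior of the matrices is a question of its own. Moré and Trangenstein [13, Theorem 5.7] showed that $B_k\to F'(\bar u)$ if $F$ is continuously differentiable, $u^k\to\bar u$, and the steps are uniformly linearly independent; see also [8]. Other sufficient conditions appear in [11, 12], and a related theorem for the SR1 update in [4].

If $n-d$ components of $F$ are affine and $B_0$ is invertible and exact in those rows, then the steps $(s^k)_{k\ge1}$ lie in a subspace of dimension $d$. Mannel [10] extended the result of [13] to this setting. He assumes convergence of the iterates, strict differentiability along the subspace, and uniform linear independence within it. We restate his result as Theorem 1.

The proof in [10] has two layers. The outer one identifies the iteration with a second run of Algorithm BL in $\mathbb{R}^d$ and transfers hypotheses and conclusions between the runs. The inner one is the theorem from [13]. Its classical proof has three stages:

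- Products of the matrices $I-\sigma_k\hat s^k(\hat s^k)^T$ over windows of fixed length are shown to be uniform contractions.
- The nonlinear iteration is treated as a perturbation of these products.
- The resulting perturbed geometric recursion is solved.

Windowed contraction is also the standard approach to the projection algorithm under persistent excitation in adaptive control [1, 7]. (Our account of the arguments in [1, 7, 13] is from memory, and we have not compared our proof with the full texts of [8, 11].)

Our proof needs neither the outer layer nor any of the three stages. Subtracting the correct limit from $B_k$ at the outset makes the second run unnecessary. We then look only at indices where the error approaches its limit superior, finite or not. These indices can be chosen so that the error has asymptotically not decreased over the preceding window. The updates in that window must therefore tend to zero, so the error matrix nearly annihilates all its normalized steps. By uniform linear independence the limit superior is zero.

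The ingredients have precedents. The subspace property in Lemma 2 is from [10, Lemma 4]. Expanding the Frobenius norm of the error is standard in quasi-Newton theory [3, 6] and in adaptive control [7], and our argument for superlinear convergence is that of [5] and [10, Lemma 2]. Selecting indices at which a non-monotone sequence fails to decrease is a device from fixed point theory, see Maingé [9] and Saejung and Yotkaew [14]. Our contribution is to apply this device at the limit superior over a whole window, where it replaces the contraction argument. No result from the literature is used in the proofs. We do not revisit the results of [10] on convergence orders and finite termination for $d=1$.

Section 2 contains the convergence argument and section 3 the subspace property. Section 4 proves the theorem and its case $d=1$, and section 5 is a summary.

**Notation** We write $[n]:=\{1,\dots,n\}$, and $A^j$ is the $j$-th row of $A$. Vectors carry the Euclidean norm and matrices the *Frobenius* norm. Sequences generated by Algorithm BL are understood to be infinite. Hence $F(u^k)\ne0$ and $s^k\ne0$, and we can define
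$$\hat s^k:=\frac{s^k}{\|s^k\|},\qquad f^k:=\frac{y^k-B_ks^k}{\|s^k\|}=\frac{F(u^{k+1})}{\|s^k\|}.$$
The update then reads
$$B_{k+1}=B_k+\sigma_kf^k(\hat s^k)^T.\tag{1}$$
A mapping $G$ is *strictly differentiable* at $0$ with derivative $D$ if $G(w)-G(w')-D(w-w')=o(\|w-w'\|)$ as $w,w'\to0$.

## 2 Preliminaries

### 2.1 Uniform linear independence in a subspace

We use the notion from [10, Definition 1].

**Definition 1** A sequence $(s^k)\subset\mathbb{R}^n\setminus\{0\}$ is *uniformly linearly independent of dimension $d$* if there are $m\in\mathbb{N}$ and $\rho>0$ with the following property. For all large $k$, one can choose $d$ of the normalized vectors $\hat s^k,\dots,\hat s^{k+m}$ as the columns of a matrix $V\in\mathbb{R}^{n\times d}$ whose singular values all exceed $\rho$.

Suppose that such a sequence lies in a subspace $\mathcal S$ of dimension $d$. Then $V$ has range $\mathcal S$, so $\rho\|x\|\le\|V^Tx\|$ for $x\in\mathcal S$. If a matrix $X$ vanishes on $\mathcal S^\perp$, then its rows lie in $\mathcal S$. Applying the inequality to each row gives, for all large $k$ and all such $X$,
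$$\rho^2\|X\|^2\le\sum_{i=k}^{k+m}\|X\hat s^i\|^2.\tag{2}$$

### 2.2 Convergence of rank-one updates

The next lemma contains the main argument. It concerns arbitrary sequences, which need not come from Algorithm BL.

**Lemma 1** *Let $(\hat s^k)_{k\ge1}$ be unit vectors in a $d$-dimensional subspace $\mathcal S\subset\mathbb{R}^n$ that are uniformly linearly independent of dimension $d$. Let $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,2)$ and $f^k\in\mathbb{R}^n$. Suppose that $X_1\in\mathbb{R}^{n\times n}$ vanishes on $\mathcal S^\perp$ and that*
$$X_{k+1}=X_k+\sigma_kf^k(\hat s^k)^T\quad\forall k\ge1,\qquad r^k:=X_k\hat s^k+f^k\to0.$$
*Then $X_k\to0$.*

*Proof* Set $c:=\sigma_{\min}(2-\sigma_{\max})>0$. Expanding the square, inserting $X_i\hat s^i=r^i-f^i$, and using $4ab\le\frac8ca^2+\frac c2b^2$, we obtain
$$\|X_{i+1}\|^2-\|X_i\|^2=2\sigma_i(r^i)^Tf^i-\sigma_i(2-\sigma_i)\|f^i\|^2\le\frac8c\|r^i\|^2-\frac c2\|f^i\|^2.\tag{3}$$

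Let $L:=\limsup_k\|X_k\|\in[0,\infty]$ and let $m$ be as in Definition 1. There is an infinite index set $K$ along which
$$\|X_k\|\to L\qquad\text{and}\qquad\|X_{k-m-1}\|^2\le\|X_k\|^2+o(1).\tag{4}$$
Indeed, if $L<\infty$, any subsequence with $\|X_k\|\to L$ will do. If $L=\infty$, take the indices at which $\|X_k\|$ exceeds all its predecessors.

From now on $k\to\infty$ in $K$. Summing (3) over the window $W_k:=\{k-m-1,\dots,k-1\}$ and using (4) and $r^i\to0$ gives $\sum_{i\in W_k}\|f^i\|^2\to0$. Hence, uniformly in $i\in W_k$,
$$\|X_k\hat s^i\|=\|(X_k-X_i)\hat s^i+r^i-f^i\|\le3\sum_{l\in W_k}\|f^l\|+\|r^i\|\to0.$$
Every $X_k$ vanishes on $\mathcal S^\perp$, because $X_1$ and the updates do. Thus (2), applied to the window $W_k$, yields $\|X_k\|\to0$ along $K$. By (4) this means $L=0$. $\square$

**Remark 1** If $\sum_k\|r^k\|^2$ were finite, we could sum (3) over all indices to obtain $f^k\to0$. Strict differentiability supplies only $r^k\to0$, and the choice of $K$ closes this gap. Boundedness of $(X_k)$ need not be shown beforehand, since the right-hand side of (3) does not involve $\|X_i\|$.

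## 3 The Broyden-like steps for mixed systems

The setting is that of [10].

**Assumption 1** Let $d\in[n]$ and $J:=[n]\setminus[d]$. For $j\in J$ we have $F_j(u)=a_j^Tu+b_j$ with $a_j\in\mathbb{R}^n$ and $b_j\in\mathbb{R}$. The matrix $B_0$ is invertible and $B_0^j=a_j^T$ for $j\in J$.

**Definition 2** Under Assumption 1 let $\mathcal S:=\{s\in\mathbb{R}^n:a_j^Ts=0\ \forall j\in J\}$. The $a_j^T$ are distinct rows of an invertible matrix, so $\dim\mathcal S=d$. Fix $S\in\mathbb{R}^{n\times d}$ whose columns form an orthonormal basis of $\mathcal S$. A tilde denotes the first $d$ rows of a matrix or the first $d$ components of a mapping.

**Lemma 2** *Let Assumption 1 hold and let $(u^k)$, $(s^k)$, $(B_k)$ be generated by Algorithm BL. Then $B_k^j=a_j^T$ for all $j\in J$ and $k\ge0$, and $s^k\in\mathcal S$ for all $k\ge1$.*

*Proof* Let $j\in J$. If $B_k^j=a_j^T$, then $F_j(u^{k+1})=F_j(u^k)+B_k^js^k=0$, so (1) leaves row $j$ unchanged. By induction this holds for all $k\ge0$. For $k\ge1$ it follows that $a_j^Ts^k=F_j(u^{k+1})-F_j(u^k)=0$. $\square$

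**Remark 2** Formally, [10] also admits $d=0$. In that case the computation above gives $F(u^1)=0$, so no infinite sequence is generated.

## 4 Convergence of the matrices

### 4.1 The general case

We now prove [10, Theorem 5]. The matrix $D$ below is written $\tilde F'(\bar u)S$ there.

**Theorem 1** *Let Assumption 1 hold and let $(u^k)$, $(s^k)$, $(B_k)$ be generated by Algorithm BL. Suppose that $u^k\to\bar u$, that $w\mapsto\tilde F(\bar u+Sw)$ is strictly differentiable at $0$ with derivative $D\in\mathbb{R}^{d\times d}$, and that $(s^k)$ is uniformly linearly independent of dimension $d$. Then the following statements hold.*

1) *The sequence $(B_k)$ converges to*
$$B:=B_1(I-SS^T)+\begin{pmatrix}D\\0\end{pmatrix}S^T.\tag{5}$$
*The limit satisfies $\tilde BS=D$, and $Ba_j=B_1a_j$ and $B^j=a_j^T=F_j'(\bar u)$ for all $j\in J$.*

2) *We have $F(\bar u)=0$. If $D$ is invertible, then $(u^k)$ converges q-superlinearly.*

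3) *If $F$ is differentiable at $\bar u$, then $E_k:=B_k-F'(\bar u)$ converges to $E_1(I-SS^T)$.*

*Proof* **Proof of 1):** By Lemma 2 we have $u^k-\bar u=-\sum_{i\ge k}s^i\in\mathcal S$ for $k\ge1$. The components $F_j$, $j\in J$, are constant on $\bar u+\mathcal S$. Hence $w\mapsto F(\bar u+Sw)$ is strictly differentiable at $0$ with derivative $\binom D0=BS$. Since $S$ preserves norms, this gives $y^k-Bs^k=o(\|s^k\|)$.

The matrices $X_k:=B_k-B$ therefore satisfy
$$X_k\hat s^k+f^k=\frac{y^k-Bs^k}{\|s^k\|}\to0.\tag{6}$$
They obey the recursion of Lemma 1 by (1), and $X_1$ vanishes on $\mathcal S^\perp$ by (5). Lemma 1 yields $B_k\to B$. The identities $\tilde BS=D$ and $Ba_j=B_1a_j$ follow from (5), and $B^j=a_j^T$ follows from Lemma 2.

**Proof of 2):** The restriction of $F$ to $\bar u+\mathcal S$ is continuous at $\bar u$, so $F(\bar u)=\lim_kF(u^k)=-\lim_kB_ks^k=0$. If $D$ is invertible, there is $\mu>0$ such that for all large $k$
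$$\mu\|u^{k+1}-\bar u\|\le\|F(u^{k+1})\|=\|f^k\|\,\|s^k\|\le\|f^k\|\bigl(\|u^{k+1}-\bar u\|+\|u^k-\bar u\|\bigr).$$
As $f^k\to0$ by (6) and 1), we conclude that $\|u^{k+1}-\bar u\|=o(\|u^k-\bar u\|)$.

**Proof of 3):** The chain rule gives $F'(\bar u)S=\binom D0$. Inserting this into (5), we find $B-F'(\bar u)=(B_1-F'(\bar u))(I-SS^T)$. $\square$

**Remark 3**

1) The statement in [10] also assumes that every $B_k$ is invertible and, for 3), that $F$ is strictly differentiable at $\bar u$. The proof above needs only that each $s^k$ solves $B_ks^k=-F(u^k)$ and, for 3), ordinary differentiability.

2) For $d=n$ we may take $S=I$, and (5) becomes $B=F'(\bar u)$. This is the theorem of Moré and Trangenstein in the form stated in [10, Theorem 4].

### 4.2 The case $d=1$

With at most one nonlinear equation, no condition on the steps is required. This recovers [10, Corollary 2].

**Corollary 1** *Let Assumption 1 hold with $d=1$, write $\bar s:=S$, and let $(u^k)$, $(B_k)$ be generated by Algorithm BL. Suppose that $u^k\to\bar u$ and that $t\mapsto F_1(\bar u+t\bar s)$ is strictly differentiable at $0$ with derivative $D\in\mathbb{R}$. Then all conclusions of Theorem 1 hold. In particular, $(B_k)$ converges and $F(\bar u)=0$, and $(u^k)$ converges q-superlinearly if $D\ne0$. If $F_1$ is differentiable at $\bar u$, then $B_k\to F'(\bar u)$ if and only if $E_1^1a_j=0$ for all $j>1$.*

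*Proof* A unit column has singular value $1$, so Definition 1 is satisfied with $m=1$ and $\rho=\frac12$, and Theorem 1 applies. The last claim follows from its part 3), because $E_1^j=0$ for $j>1$ and $I-\bar s\bar s^T$ is the orthogonal projector onto the span of $a_2,\dots,a_n$. $\square$

## 5 Summary

We have reproved the convergence of the Broyden-like matrices for exactly initialized mixed systems, together with the formula for their limit. The hypotheses are those of [10]: convergent iterates, strict differentiability along the subspace of the steps, and uniform linear independence in that subspace. The proof sums inequality (3) over windows at which the error approaches its limit superior. It requires no reduction of the dimension, no estimate for matrix products and no earlier convergence theorem.
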